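# Global extremum seeking via the DIRECT algorithm: a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khong, Nešić, Manzie and Tan state that sampled-data extremum seeking with DIRECT attains any accuracy $\mu$ in finite time whenever the termination tolerance $\eta$ is below $\mu$. With their termination test this is false: a first-order plant violates it for every sampling period. This paper gives one short, self-contained proof of two corrected statements. Their conclusion holds for every $\eta<\mu$ if the classical Lipschitz gap test is used instead. It also holds for their unchanged algorithm if $\eta$ lies below an explicit, exponentially small threshold, and such smallness is necessary in the worst case. The plants are uniformly attracted to uniformly bounded attractors, have a Lipschitz steady-state map and an output map that is Lipschitz on bounded sets, and may be infinite-dimensional.

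*Key words:* Extremum seeking control, DIRECT method, termination criteria, sampled-data systems.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega$, $c$, $D$ | The cube $[0,1]^m$, its centre, and its centre-to-vertex distance $\sqrt m/2$ |
| $e_i$ | The $i$th coordinate vector |
| $\lVert\cdot\rVert_2$ | Euclidean norm |
| $\lVert x\rVert_{\mathcal Y}$ | Distance from $x$ to the set $\mathcal Y$ |

## 1 Introduction

An extremum seeking controller uses output measurements to steer an unmodelled plant to its best steady state. In the sampled-data approach of Teel and Popović (2001), an optimisation algorithm proposes inputs, and each is held until the transient is small. Nešić et al. (2013) obtain a global scheme in this way from the method of Piyavskij (1972) and Shubert (1972). Khong et al. (2013a) treat several inputs using the DIRECT method of Jones et al. (1993). The frameworks of Khong et al. (2013b) cover many optimisers under general assumptions, which must then be verified for the optimiser at hand.

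The main result of Khong et al. (2013a, Thm. 17) asserts that, for any $0<\eta<\mu$ and a suitable sampling period, the output eventually stays within $\mu$ of the optimal steady-state value. (References to that paper are to the manuscript in the Minerva Access repository.) Its algorithm stops once the box with the best sample is small. This says too little about the other boxes, one of which may conceal a much lower value. The theorem is in fact false as stated, so no proof of it can be given.

This paper proves the same conclusion after either of two changes. One keeps the whole range $\eta<\mu$ and corrects the termination test. The other keeps the algorithm and restricts $\eta$. In both, the output map is Lipschitz on bounded sets, which is the property used in the original argument.

The original argument introduces a class of perturbed objective functions and proves three successive results about DIRECT (Lemma 6, Theorem 8 and Lemma 9 there), starting from an iteration bound of Gablonsky (2001, Thm. 4.2). Here these are replaced by one two-sided estimate on the size of the boxes, which holds whatever values are measured. The plant is handled by one invariant ball, and a chain of inequalities finishes the proof. No outside result is invoked. The convergence time is an explicit multiple of the sampling period.

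Several ingredients are known. That DIRECT always divides a largest box is due to Jones et al. (1993), and counting the nodes of a partition tree is standard; see Munos (2011). The gap test goes back to Piyavskij and Shubert. It is sketched in Khong et al. (2013a, Sec. 3.1), although their algorithm does not use it. It is also the error certificate of Bachoc et al. (2021), and versions for inexact data appear in Bouttier et al. (2020) and de Montbrun and Gerchinovitz (2023). The waiting-time lemma below shortens Khong et al. (2013a, Lem. 13), which builds on Nešić et al. (2013). I am not aware of an earlier counterexample, or of an earlier determination of the worst-case accuracy of the original test.

Section 2 recalls DIRECT and Section 3 proves the estimate on its boxes. Section 4 proves the convergence theorem, and Section 5 extends it to multiple units. Section 6, which the proof does not use, shows why the corrections are needed.

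## 2 The DIRECT method

The problem is to find $y^*:=\min_{u\in\Omega}Q(u)$. As in Khong et al. (2013a), the input domain is normalised to the unit cube.

**Assumption 1** *For a known $L>0$, $|Q(u)-Q(u')|\le L\|u-u'\|_2$ for all $u,u'\in\Omega$.*

DIRECT maintains a partition of $\Omega$ into boxes. A box $B$ has a centre $c_B$, a *radius* $d_B$ (the centre-to-vertex distance), and a value $v_B$ measured at $c_B$. This value need not equal $Q(c_B)$. Write $\hat y:=\min_B v_B$.

**Algorithm 1** *Fix $\epsilon>0$. Start with the single box $\Omega$ and sample its centre. An iteration consists of two steps.*

(i) *Select every box $B$ for which some $K>0$ satisfies*
$$v_B-Kd_B\le v_C-Kd_C\ \text{ for all boxes } C,\qquad v_B-Kd_B\le\hat y-\epsilon|\hat y|.\tag{1}$$

(ii) *For each selected $B$, let $I$ be the set of directions of its longest sides, and let $3s$ be their length. Sample $c_B\pm se_i$ for $i\in I$, and sort $I$ in increasing order of the smaller value in each pair. Trisect $B$ in the first direction, trisect the middle piece in the second, and so on through $I$.*

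After each iteration, the sample points are exactly the centres of the boxes.

## 3 Robustness analysis of DIRECT

### 3.1 Termination tests

**Algorithm 2** *Fix $\eta>0$ and one of the tests*
$$Ld_{B_b}\le\eta\qquad\text{(incumbent test)},\tag{2}$$
$$\hat y\le v_B-Ld_B+\eta\ \text{ for all boxes }B\qquad\text{(gap test)}.\tag{3}$$
*After each iteration of Algorithm 1, choose a box $B_b$ with value $\hat y$, call its centre $u_b$, and apply the test. If it is passed, stop and issue the input $u_b$ from then on.*

With (2), this is Algorithm 2 of Khong et al. (2013a). Note that (2) is the single instance $B=B_b$ of (3).

### 3.2 Arbitrary measurements

**Lemma 2** *Whatever values are measured, after $q\ge1$ iterations Algorithm 1 has taken at most $(2m+1)^q$ samples, and every box satisfies*
$$D3^{-q}\le d_B\le 3Dq^{-1/m}.\tag{4}$$

**PROOF.** An iteration splits a box into at most $2m+1$ boxes and cuts it at most once in each direction. This gives the sample count and the lower bound.

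Among the boxes of largest radius, one of least value satisfies (1) for all large $K$. So every iteration divides a box of largest radius.

Arrange the pieces made by the trisections, including intermediate ones, in a ternary tree with root $\Omega$. Each trisection cuts a longest side, so a node at depth $mi$ is a cube of side $3^{-i}$. Choose the integer $i\ge0$ with $3^{mi}\le q<3^{m(i+1)}$, and call a node *large* if its radius exceeds $D3^{-i}$. Large nodes have depth less than $mi$, so there are fewer than $3^{mi}\le q$ of them. If a large box remained after $q$ iterations, each of those iterations would have divided a different large node, which is impossible. Hence $d_B\le D3^{-i}<3Dq^{-1/m}$. □

## 4 Extremum seeking via the DIRECT method

### 4.1 The dynamical plant

**Definition 3** *A plant is a time-invariant system on a Banach space $\mathcal X$ with the properties below. Here $x(t,z,u)$ is its state at time $t$, starting from $z$ under the constant input $u\in\Omega$.*

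(i) *Each $u\in\Omega$ has a nonempty closed attractor $\mathcal A(u)\subset\mathcal X$, and $R:=\sup_{u\in\Omega}\sup_{z\in\mathcal A(u)}\|z\|$ is finite.*

(ii) *The output is $y=h(x)$, where $h:\mathcal X\to\mathbb R$ is Lipschitz on bounded sets. On $\mathcal A(u)$ it has a constant value $Q(u)$, and $Q$ satisfies Assumption 1.*

(iii) *For all $\epsilon_1,\epsilon_2,r>0$ there is $T_0>0$ such that*
$$\|x(t,z,u)\|_{\mathcal A(u)}\le\epsilon_1\|z\|_{\mathcal A(u)}+\epsilon_2$$
*whenever $t\ge T_0$, $u\in\Omega$ and $\|z\|_{\mathcal A(u)}\le r$.*

These are the hypotheses of Khong et al. (2013a, Def. 12). They call $h$ locally Lipschitz, and their proof takes a Lipschitz constant for $h$ on a closed ball containing all the attractors. Property (ii) makes that meaning explicit. In finite dimensions it agrees with the pointwise meaning; for infinite dimensions, see Remark 6 and Section 6.3.

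Given a sampling period $T$ and inputs $u_0,u_1,\ldots\in\Omega$, let $u(t):=u_k$ on $[kT,(k+1)T)$. The sampled states and outputs are
$$x_{k+1}=x(T,x_k,u_k),\qquad y_{k+1}=h(x_{k+1}).\tag{5}$$

**Lemma 4** *Let $\Delta,\nu>0$. For all sufficiently large $T$, every input sequence and every $x_0$ with $\|x_0\|_{\mathcal A(u_0)}\le\Delta$ satisfy*
$$|h(x(t,x_k,u_k))-Q(u_k)|\le\nu\qquad\text{for all }k\ge0,\ t\ge T.$$

**PROOF.** The ball $\mathcal S:=\{z:\|z\|\le R+\Delta\}$ contains every point within distance $\Delta$ of an attractor. Let $L_h>0$ be a Lipschitz constant of $h$ on $\mathcal S$, and put $\delta:=\min\{\Delta,\nu/L_h\}$. Property (iii), with $r=2R+\Delta$ and $\epsilon_1r=\epsilon_2=\delta/2$, gives
$$\|x(t,z,u)\|_{\mathcal A(u)}\le\delta\qquad\text{for all }z\in\mathcal S,\ u\in\Omega,\ t\ge T_0.$$
Each such state lies in $\mathcal S$ again, and its output is within $L_h\delta\le\nu$ of $Q(u)$. As $x_0\in\mathcal S$, any $T\ge T_0$ keeps every $x_k$ in $\mathcal S$, and the claim follows. □

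### 4.2 Extremum seeking

Close the loop by letting Algorithm 2 supply the inputs in (5), with $y_{k+1}$ recorded as the value at $u_k$.

**Theorem 5** *Consider a plant as in Definition 3, and let $\Delta>0$ and $0<\eta<\mu$. Suppose that Algorithm 2 uses either*

(a) *the gap test (3); or*

(b) *the incumbent test (2), with $\eta\le LD3^{-n}$ for some integer $n>(3LD/\mu)^m$.*

*Put $N:=\lceil(3LD/\eta)^m\rceil$. Then, for all sufficiently large $T$, every closed-loop trajectory with $\|x_0\|_{\mathcal A(u_0)}\le\Delta$ satisfies*
$$|y(t)-y^*|\le\mu\qquad\text{for all }t\ge\tilde T:=\big((2m+1)^N+1\big)T.\tag{6}$$

**PROOF.** Both tests are passed once $Ld_B\le\eta$ for all boxes. By Lemma 2, the algorithm therefore stops after $q\le N$ iterations, and so by time $\tilde T-T$.

At that moment,
$$\hat y\le v_B-Ld_B+\theta\qquad\text{for all boxes }B,\tag{7}$$
where $\theta:=\eta$ in case (a) and $\theta:=3LDn^{-1/m}$ in case (b). In case (a) this is the test itself. In case (b), the test and the lower bound in (4) force $q\ge n$. The upper bound then gives $Ld_B\le\theta$ for all $B$, and (7) follows from $\hat y\le v_B$.

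In both cases $\theta<\mu$. Choose $T$ by Lemma 4 with $\nu:=(\mu-\theta)/3$. Then $|v_B-Q(c_B)|\le\nu$ for every box, and $|y(t)-Q(u_b)|\le\nu$ for $t\ge\tilde T$. Let $B$ be a box containing a minimiser of $Q$, so that $Q(c_B)-Ld_B\le y^*$. For $t\ge\tilde T$,
$$y^*-\nu\le y(t)\le\hat y+2\nu\le v_B-Ld_B+\theta+2\nu\le y^*+\theta+3\nu=y^*+\mu.\qquad\square$$

**Remark 6** *If the attractors are compact, continuity of $h$ suffices. All inputs lie in the finite set $\Omega\cap(c+3^{-N}\mathbb Z^m)$, which does not depend on $T$. By compactness, there is $\delta\in(0,\Delta]$ such that $|h(z)-Q(u)|\le\nu$ whenever $u$ is in this set and $\|z\|_{\mathcal A(u)}\le\delta$. With this $\delta$, the proof of Lemma 4 applies to those inputs.*

## 5 Extension to multiple units

Suppose that finitely many plants share the map $Q$, and that the samples of each iteration are distributed among them. In each period every unit receives a constant input in $\Omega$, and until termination at least one outstanding sample is collected. After termination all units receive $u_b$.

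**Corollary 7** *In either case of Theorem 5, and for all sufficiently large $T$, (6) holds for every unit, provided each starts within $\Delta$ of the attractor of its first input.*

**PROOF.** Take $T$ large enough for Lemma 4 to hold for each unit. Lemma 2 does not depend on where the values come from, so the proof of Theorem 5 applies unchanged. □

## 6 Counterexamples

### 6.1 Failure of the original statement

**Proposition 8** *Let $m=1$ and consider*
$$\dot x=-x+u,\qquad x(0)=\tfrac12,\qquad y=h(x):=\min\{|x-\tfrac12|,\ 18x-2\}.$$
*This plant satisfies Definition 3 with $L=18$. Under the incumbent test with $\eta=1$, for every $T>0$ and every $\epsilon>0$,*
$$y(t)-y^*\ge2\qquad\text{for all }t\ge0.$$

**PROOF.** Here $\mathcal A(u)=\{u\}$, the distance to it decays as $e^{-t}$, $Q=h$ on $[0,1]$, and $y^*=Q(0)=-2$. While the inputs stay in $J:=[\frac16,\frac56]$, so does the state. On $J$ we have $h(x)=|x-\frac12|$.

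The first inputs are $\frac12$ and then $\frac16,\frac56$ in either order. The measured values are
$$y_1=0,\qquad y_2=\tfrac13(1-e^{-T})>0,\qquad y_3=\tfrac13(1-e^{-T})^2>0.$$
All three intervals have radius $\frac16$, so (2) fails. By (1), the second iteration selects only the middle interval, which it splits into three of radius $\frac1{18}$. The least value is still $0$, and it can occur only on these three. Thus (2) holds and the algorithm stops. Every input, including $u_b$, lies in $J$, so $y(t)\ge0$ for all $t$. □

The initial state lies on $\mathcal A(u_0)$ and is therefore admissible for every $\Delta$. Taking $\mu=\frac32$ contradicts Khong et al. (2013a, Thm. 17). The error enters in their Lemma 9, where a lower bound valid on the best box is used on all of $\Omega$. The same $Q$ with exact samples refutes that lemma.

### 6.2 Worst-case accuracy of the incumbent test

The next construction uses the standard device of hiding a minimum away from the sample points; see Nesterov (2004, Thm. 1.1.2).

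**Proposition 9** *Let $m,n\ge1$, $L>0$ and $\rho:=\frac12(4mn+2)^{-1/m}$. There is a memoryless plant satisfying Definition 3 such that, under the incumbent test with any $\eta\ge LD3^{-n}$ and any $T>0$,*
$$y(t)-y^*\ge L(\rho-3^{-n})\qquad\text{for all large }t.$$

**PROOF.** Only finitely many radii can occur within $n$ iterations, whatever the values. Let $\gamma<D$ be the least positive difference between them, and put $a:=L3^{-n}/2$. Choose $w\in\mathbb R^m$ with positive, rationally independent entries whose sum $\tau$ is less than $a\gamma/D$. Run $n$ iterations of Algorithm 1 on exact values of the $L$-Lipschitz function
$$Q_0(u):=\min\{L\|u-c\|_2,\ a+w^{\top}u\}.$$
All sample points lie in $c+3^{-n}\mathbb Z^m$. So $c$ has value $0$, and the other points have distinct values in $[a,a+\tau]$.

The box centred at $c$ satisfies (1) for small $K$. It is therefore always divided, and after $q$ iterations it is a cube of radius $D3^{-q}$. For any other selected box $B$, the second inequality in (1) gives $K\ge a/D$. If some box had a larger radius than $B$, the first inequality would give $K\gamma\le\tau$, a contradiction. Hence $B$ is the unique box of least value among those of largest radius.

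Each iteration thus divides at most two boxes, and at most $4mn+1$ points are sampled. The cubes of side $2\rho$ centred at these points have total volume less than $1$. So some $p\in\Omega$ is at distance at least $\rho$ from all of them. The function
$$Q(u):=\min\{Q_0(u),\ 2a+L(\|u-p\|_2-\rho)\}$$
is $L$-Lipschitz, agrees with $Q_0$ at the sample points, and has $y^*\le2a-L\rho$.

Take $\mathcal X=\mathbb R^m$, $\mathcal A(u)=\{u\}$, $h=Q$ and $x(t,z,u)=u$ for $t>0$. The closed loop reproduces the run above and stops by iteration $n$ with $u_b=c$. Its output is then $0$, which gives the claim. □

For $\eta=LD3^{-n}$, Theorem 5(b) guarantees every accuracy $\mu>3LDn^{-1/m}$, while Proposition 9 rules out every $\mu<L(\rho-3^{-n})$. For fixed $m$, the worst-case accuracy of the original algorithm over Definition 3 is therefore of order
$$L\big(\log(L/\eta)\big)^{-1/m}\qquad\text{as }\eta/L\to0.$$

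### 6.3 Regularity of the output map

With noncompact attractors, it is not enough for $h$ to be Lipschitz near each point. Let $\mathcal X=\ell^2\times\mathbb R$, let $P$ be the projection onto the closed unit ball $U$ of $\ell^2$, and consider
$$\dot\xi=P(\xi)-\xi,\qquad\dot\zeta=-\zeta,\qquad h(\xi,\zeta)=\zeta\sum_{j\ge1}\exp(j)\max\{0,\,1-2\|\xi-e_j\|\}.$$
The distance to $\mathcal A(u):=U\times\{0\}$ decays as $e^{-t}$, and $Q\equiv0$. The supports of the summands are at least $\sqrt2-1$ apart, so $h$ is Lipschitz near each point. Yet the initial state $(e_j,\Delta)$ gives $y(j)=\Delta$ for each $j$. For $\mu<\Delta$, no controller has a convergence time common to these initial states.

## 7 Concluding remarks

For the plants of Definition 3, convergence of DIRECT-based extremum seeking follows from the box estimate (4) and an invariant ball. With the gap test, every tolerance $\eta<\mu$ is admissible. With the incumbent test, a guarantee over the whole class requires $\log(L/\eta)$ to be of order at least $(L/\mu)^m$ as $\mu/L\to0$, and this order suffices. The gap test uses only $L$ and data that DIRECT already stores, so it is the natural one to implement.
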